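# Fine-tuning on self-generated data with finite batches: Burn-in exponents, non-convergence, and limits of off-policyness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study RE($S$), the variant of REINFORCE that refreshes its rollout distribution every $S$ gradient steps. For softmax bandits with exact gradients, Wang et al. (2026) proved that staleness costs only a short burn-in and can greatly accelerate learning from a weak initial policy. We determine how far these conclusions extend when each step uses a finite batch of $N$ rollouts. There are three findings.

1. On every two-armed bandit with positive means, the burn-in has an exact exponent: it lasts $S^{\beta+o(1)}$ steps. We give a formula for $\beta$. It equals $1$ for large batches, but for every batch size and learning rate it is unbounded as the reward gap shrinks.
2. If $\beta>1$ and the staleness grows like $t^p$ after $t$ steps, with $1/\beta<p<1$, the policy can remain suboptimal forever despite infinitely many refreshes.
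3. For every batch size and $\delta>0$, there is a $K$-armed bandit on which every refresh schedule needs $x^{-(K-1-\delta)}$ steps, where $x$ is the initial optimal-action probability. On-policy REINFORCE always needs only $O(x^{-(K-1)})$ steps, so essentially the whole off-policy speedup can disappear.

## 1 Introduction

Reward-guided self-training alternates between generating rollouts and fitting the policy to them with reward weights. Wang et al. (2026) model this procedure by RE($S$). Each stage draws $NS$ samples from the current policy and spends them on $S$ gradient steps with batch size $N$. The case $S=1$ is REINFORCE (Williams, 1992).

Existing theory covers two edges of the $(N,S)$ plane.

(1) For $N=\infty$, Wang et al. (2026) prove global convergence at rate $\Theta(1/t)$, with $S$ affecting only a burn-in. From the uniform policy and with a moderate learning rate, any fixed accuracy is reached in $O(S)$ steps. They also show that staleness can help. If the optimal action among $K\ge3$ starts with probability $x$, then RE(1) needs $\Omega(x^{-(K-1)})$ steps, while a suitable $S$ needs $O(x^{-1}\log(1/x))$.

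(2) For $S=1$, sampling noise is well studied. Stochastic softmax policy gradient converges almost surely at any constant learning rate (Mei et al., 2024), although its expected regret may be polynomial (Baudry et al., 2025).

The remaining case, finite $N$ and large $S$, is left open by Wang et al. (2026). One might expect it to resemble $N=\infty$, because a long stage consumes many independent samples. Is the burn-in still short? Does the speedup survive?

**Contributions and outline.** Both answers can be negative, for any finite $N$ and any learning rate $\eta$. Section 2 describes the mechanism, and Section 3 gives the following results.

1. **Theorem 3.2.** With two actions, the time to reach a fixed accuracy is of order $x^{-1}+S^{\beta+o(1)}$. As the gap $\Delta$ shrinks, $\beta\sim\eta\,\mathbb E[r_1^2]/(N\Delta)$, where $r_1$ is the reward of the optimal action. For Bernoulli rewards with means $0.55$ and $0.5$ and $N=\eta=1$, the formula gives $\beta\approx9.4$.
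2. **Corollary 3.3.** Staleness growing as an arbitrarily small power of time can prevent convergence.
3. **Theorems 3.4 and 3.5.** In the worst case, no refresh schedule improves on the on-policy exponent $K-1$. This includes adaptive schedules that know the bandit and $x$.

Section 4 discusses earlier work and Section 5 discusses limitations. The appendices contain complete proofs.

## 2 A high-level understanding of finite-batch dynamics

For softmax policies $\pi_\theta(a)\propto e^{\theta(a)}$, stage $b$ of RE($S$) performs
$$
\theta_{b,s+1}=\theta_{b,s}+\frac\eta N\sum_{i=1}^N r_{s,i}\,(e_{a_{s,i}}-\pi_{b,s}),\qquad 0\le s<S, \tag{1}
$$
and then sets $\theta_{b+1,0}=\theta_{b,S}$. The actions $a_{s,i}$ are drawn independently from $\pi_{b,0}$, and $r_{s,i}$ are their rewards. No sample is reused. This is Algorithm 1 of Wang et al. (2026). The rest of this section is informal.

Take two actions with means $\mu(1)>\mu(2)$, and suppose that action 1 is rare. With exact gradients, a long stage multiplies its odds by $\mu(1)/\mu(2)$. With finite batches, the stage instead ends at a draw from the stationary distribution of the inner loop. The odds are multiplied by a random factor $1/V$, and we will see that
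$$
\mathbb E[1/V]=\mu(1)/\mu(2).
$$
The factor is correct on average. However, each refresh makes the current fluctuation part of the next target, so the factors multiply. Their product is governed by $\mathbb E\log(1/V)$, which can be negative.

In that case the dynamics have two zones.

- When $1/S\ll\pi(1)\ll1$, the inner loop equilibrates and the log-odds drift downward. An attempt to cross this zone succeeds with probability about $S^{-\kappa}$, for an exponent $\kappa<1$.
- When $\pi(1)\ll1/S$, a stage rarely samples action 1 and behaves as if it were on-policy. The drift is upward. Still, an excursion falls to $\pi(1)\approx1/(SY)$ with probability about $Y^{-\alpha}$, and it then lasts about $Y$ stages.

About $S^\kappa$ attempts are needed. The deepest excursion between them has $Y\approx S^{\kappa/\alpha}$, which suggests a total of $S^{1+\kappa/\alpha}$ gradient steps.

## 3 In-depth analysis for bandits and softmax policies

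**Problem setup.** There are $K$ actions. Action $a$ has reward $r_a\in[0,1]$ with mean $\mu(a)>0$. Action 1 is uniquely optimal, with gap $\Delta=\mu(1)-\max_{a\ge2}\mu(a)$. Write
$$
J(\pi)=\langle\pi,\mu\rangle,\qquad D(\pi)=\mu(1)-J(\pi),\qquad x=\pi_{0,0}(1).
$$
Fix $0<\epsilon<\Delta/2$. As in Wang et al. (2026), $T_\epsilon$ is the number of gradient steps taken before the first stage $b$ with $D(\pi_{b,0})\le\epsilon$. We write $T_\epsilon(S)$ when every stage has length $S$. The batch size $N\ge1$ and learning rate $\eta>0$ are arbitrary.

### 3.1 Two-sided bounds for the burn-in

Let $K=2$ and $h=2\eta/N$. Let $(L_t)$ be a compound Poisson process with unit rate and jumps distributed as $hr_1$. Define
$$
V=h\mu(2)\int_0^\infty e^{-L_t}\,dt,\qquad M(u)=\mathbb E V^{-u},\qquad \psi(u)=\mathbb Ee^{-uhr_1}-1+uh\mu(2).
$$
Let $\alpha$ be the positive root of $\psi$. If $\mathbb E\log V>0$, let $\kappa$ be the positive root of $M(\kappa)=1$. Otherwise let $\kappa=0$. The **burn-in exponent** is
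$$
\beta=1+\kappa/\alpha .
$$

**Lemma 3.1 (Size of the exponent).** *These roots exist and are unique, and $M(1)=\mu(1)/\mu(2)$. If $\kappa>0$, then $\alpha+\kappa<1$. With $\Lambda=\eta\,\mathbb E[r_1^2]/(N\Delta)$, we have $\beta\le\max\{1,\Lambda\}$. If $N$, $\eta$ and the law of $r_1$ are fixed and $\mu(2)\uparrow\mu(1)$, then $\beta/\Lambda\to1$.*

**Theorem 3.2.** *Let $K=2$. For every $\delta\in(0,1)$ there are $c,C,x_0>0$, independent of $S$ and $x$, such that the following hold.*

1. *For all $S\ge1$ and $x\in(0,1)$,*
$$\mathbb P\big(T_\epsilon(S)\le C(x^{-1}+S^{\beta+\delta})\big)\ge1-\delta .$$
2. *For all $S\ge1$ and $x\le x_0$,*
$$\mathbb P\big(T_\epsilon(S)\ge c(x^{-1}+S^{\beta-\delta})\big)\ge1-\delta .$$
3. *For every fixed initial policy with $D(\pi_{0,0})>\epsilon$, including the uniform policy,*
$$\liminf_{S\to\infty}\mathbb P\big(T_\epsilon(S)\ge S^{\beta-\delta}\big)>0 .$$

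*Proof sketch.* The odds $v=\pi(2)/\pi(1)$ satisfy an almost affine random recursion. When $1\ll v\ll S$, a stage multiplies $v$ by approximately $V$. When $v\gg S$, the drift of $v^u$ has the sign of $\psi(u)$. For the lower bound, one Lyapunov function covers both zones. It increases on average only when $v\asymp S$, and deep excursions limit such visits to about $n^\alpha$ in $n$ stages. For the upper bound, exponential tilting bounds the crossing probability, and a power of $v$ controls the excursions. See Appendix A. ∎

Thus a batch size $N\ge\eta\,\mathbb E[r_1^2]/\Delta$ guarantees a nearly linear burn-in. For fixed $N$ and $\eta$, no single polynomial in $S$ bounds the burn-in on all two-armed bandits, even if the rewards are deterministic.

For Bernoulli rewards, $M$ has a closed form. Bertoin, Biane and Yor (2004) computed the moments of $\int_0^\infty e^{-hP_t}dt$ for a standard Poisson process $P$. After a time change, their formula gives
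$$
M(u)=\Big(\frac{\mu(1)}{h\mu(2)}\Big)^{u}\,\Gamma(1-u)\prod_{j\ge1}\frac{1-e^{-h(j-u)}}{1-e^{-hj}},\qquad u<1 .
$$
For $\mu=(0.55,0.5)$ and $N=\eta=1$, we get $\alpha\approx0.097$, $\kappa\approx0.82$ and $\beta\approx9.4$. On the same bandit, $N\ge11$ gives $\beta=1$. The proofs do not use the closed form.

### 3.2 Failure of global convergence under growing staleness

**Corollary 3.3.** *Let $K=2$, $0<\gamma<\beta-1$ and $\delta\in(0,1)$. For $j=j_0,j_0+1,\dots$, run $\lceil2^{\gamma j}\rceil$ stages of length $2^j$. If $j_0$ is large enough and $x$ is small enough, then $\mathbb P(T_\epsilon=\infty)\ge1-\delta$.*

This schedule refreshes infinitely often, and its staleness after $t$ steps is $\Theta(t^{1/(1+\gamma)})$. By Lemma 3.1, every $\gamma>0$ is admissible on some bandit. The proof sums the crossing estimate behind Theorem 3.2 over $j$; see Appendix A.4.

### 3.3 Limits on the benefits of off-policyness

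Now let $K\ge3$. We use the initialization of Wang et al. (2026, Theorem 3.6):
$$
\pi_{0,0}(1)=x,\qquad \pi_{0,0}(a)=(1-x)w(a)\quad(a\ge2),
$$
where $w$ is a fixed positive probability vector. A *schedule* is any rule that chooses the length $S_b$ at the start of stage $b$. It may use the bandit, $x$ and the entire past.

**Theorem 3.4 (Lower bound).** *Fix $K\ge3$, $N$, $\eta$ and $\delta\in(0,1)$. Let $w(2)=3/4$ and $w(a)=1/(4(K-2))$ for $a\ge3$. There is a bandit with*
$$\mu(1)>\mu(2)>\mu(3)=\dots=\mu(K)>0,\qquad\eta\mu(1)<4,$$
*and an $x_0>0$, such that for all $x\le x_0$, all $\epsilon<\Delta/2$ and every schedule,*
$$
\mathbb P\big(T_\epsilon\ge x^{-(K-1-\delta)}\big)\ge1-\delta .
$$

This bandit meets the hypotheses of their Theorem 3.6, so with exact gradients it is solved in $O(x^{-1}\log(1/x))$ steps. The exponent $K-1$ cannot be increased, because on-policy learning attains it.

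**Theorem 3.5 (Upper bound).** *For every bandit with $K\ge3$ and all $w,N,\eta,\epsilon,\delta$, there is $C$ such that, for all $x\le1/2$,*
$$\mathbb P\big(T_\epsilon(1)\le Cx^{-(K-1)}\big)\ge1-\delta .$$

*Proof sketch.* In the hard instance, the means are close and only the optimal action has a noisy reward. A short stage barely moves the optimal logit. A long stage lowers it on average, through the effect described in Section 2. We show that for every stage length, its expected gain is a small fraction of the gain of action 2 over actions $3,\dots,K$. Conservation of the logit sum then forces the policy to within $x^{K-1-\delta}$ of the vertex $e_2$. The main difficulty is that the inner loop has up to $K-1$ unrelated time scales, so the estimates must be uniform in both the policy and the stage length.

For Theorem 3.5, the optimal logit has positive drift. This bounds all logits from below, and conservation then bounds them from above. See Appendix B. ∎

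## 4 Related work

**Reward-guided self-training.** Štrupl et al. (2022) and Arnal et al. (2025) prove convergence when each stage is fitted exactly. Wang et al. (2026), the closest work, allow finitely many exact-gradient steps per stage. Their theorems concern $N=\infty$ and are consistent with ours. From their on-policy lower bound we borrow the idea that conservation of the logit sum produces the exponent $K-1$. Cao et al. (2026) give finite-sample guarantees for minimizers of regularized off-policy objectives under a fixed behavior policy, where errors do not compound through refreshes.

**Stochastic softmax policy gradient.** For two actions and $S=1$, Baudry et al. (2025) find a learning-rate threshold of order $\Delta$ between logarithmic and polynomial regret. Lattimore (2026) studies a diffusion approximation and, following them, uses powers of the odds as test functions. Our exponent $\alpha$ measures the same on-policy effect. On-policy, it produces rare slow runs. The exponent $\kappa$ is specific to staleness, and it makes these slow excursions typical. He et al. (2026) show that sampling can permanently lose prompts that the mean dynamics solve. Their mechanism is on-policy interference between shared features.

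**Multiplicative random processes.** A product of random factors can vanish while its mean grows; see Lewontin and Cohen (1969). The variable $V$ is an exponential functional of a subordinator, and its moment recursion in Appendix A.1 is classical (Bertoin and Yor, 2005). Such variables also describe additive-increase, multiplicative-decrease congestion control (Guillemin et al., 2004). Our crossing estimate uses the standard Cramér change of measure.

## 5 Limitations and future work

We treat tabular policies and the update (1), with a constant learning rate and the last inner iterate passed to the next stage. Baselines, iterate averaging and learning-rate decay within a stage may remove the effect. The exact burn-in exponent is proved only for two actions, and we do not determine subpolynomial factors.

The bandit in Theorem 3.4 depends on $N$ and $\eta$ and has a small gap. For a fixed $K$-armed bandit, it remains open what batch size restores the speedup. We have run no simulations; the numerical example is an evaluation of the formula.

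## References

- C. Arnal, G. Narozniak, V. Cabannes, Y. Tang, J. Kempe, R. Munos. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. *NeurIPS*, 2025.
- D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.
- J. Bertoin, P. Biane, M. Yor. Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. *Seminar on Stochastic Analysis, Random Fields and Applications IV*, 2004.
- J. Bertoin, M. Yor. Exponential functionals of Lévy processes. *Probability Surveys* 2, 2005.
- H. Cao, Y. Yuan, T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS* 53, 1965.
- F. Guillemin, P. Robert, B. Zwart. AIMD algorithms and exponential functionals. *Annals of Applied Probability* 14, 2004.
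- Y. He, K. Li, Q. Li, L. Jiang. Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.
- T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
- R. Lewontin, D. Cohen. On population growth in a randomly varying environment. *PNAS* 62, 1969.
- J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- M. Štrupl, F. Faccio, D. Ashley, R. Srivastava, J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.
- Z. Wang, Y. Chen, Y. Li, B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

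## Appendix A. Proofs for Sections 3.1 and 3.2

Here $K=2$. Constants $c,C>0$ may change between lines, and never depend on $S$ or the current policy.

### A.1 Proof of Lemma 3.1

We have $e^{-L_1}\le V/(h\mu(2))\le\sum_{k\ge0}e^{-L_k}$. So $V$ has finite moments of all real orders, using Minkowski's inequality for the positive ones. Splitting the integral at $t$ gives
$$V=h\mu(2)\int_0^te^{-L_s}ds+e^{-L_t}V',$$
where $V'$ is a copy of $V$ independent of $(L_s)_{s\le t}$. Let $f$ be a power or the logarithm. Differentiating $\mathbb Ef(V)$ at $t=0$ yields
$$
h\mu(2)\,\mathbb Ef'(V)=\mathbb Ef(V)-\mathbb Ef(e^{-hr_1}V).
$$
Taking $f=\log$ gives $M(1)=\mu(1)/\mu(2)>1$. The function $M$ is strictly convex, with $M(0)=1$ and $M'(0)=-\mathbb E\log V$. Hence $\kappa\in[0,1)$ is well defined, $M<1$ on $(0,\kappa)$, and $M>1$ on $(\kappa,\infty)$.

The function $\psi$ is strictly convex, with $\psi(0)=0$, $\psi'(0)=-h\Delta$ and $\psi(\infty)=\infty$. So $\alpha$ is well defined, $\psi<0$ on $(0,\alpha)$, and $\psi>0$ outside $[0,\alpha]$.

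Taking $f(v)=v^\alpha$ gives $M(1-\alpha)=M(-\alpha)$. If $\kappa>0$, then $M$ is strictly decreasing on $(-\infty,0]$. This forces $1-\alpha>0$ and $M(1-\alpha)>1$. Hence $\alpha+\kappa<1$, that is, $\beta<1/\alpha$.

Finally, $\psi(u)=\mathbb E[e^{-uhr_1}-1+uhr_1]-uh\Delta$. The expectation is at most $u^2h^2\mathbb E[r_1^2]/2$, and is asymptotic to this as $u\to0$. Thus $\alpha\ge1/\Lambda$, and $\alpha\Lambda\to1$ as $\Delta\to0$. The variable $V_0=V\mu(1)/\mu(2)$ does not depend on $\mu(2)$ and satisfies $\mathbb EV_0^{-1}=1$. By strict Jensen, $M(u)\to\mathbb EV_0^{-u}<1$ for each $u\in(0,1)$. Hence $\kappa\to1$. ∎

### A.2 One stage

Fix a stage. Put $q=\pi_{b,0}(1)$, $p_s=\pi_{b,s}(1)$ and $v_s=(1-p_s)/p_s$. Let $R_s$ be the total reward in batch $s$, and $R_s^1$ the part earned by action 1. Within the stage, the pairs $(R_s,R^1_s)$ are i.i.d. By (1),
$$
v_{s+1}=v_se^{-hR^1_s+hR_sp_s}=\rho_s(v_s+B_s),\qquad \rho_s=e^{-hR_s^1},\quad B_s=v_s(e^{hR_sp_s}-1). \tag{2}
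$$
Since $hR_s\le2\eta$ and $v_sp_s=1-p_s$,
$$
hR_s(1-p_s)\le B_s\le C,\qquad |B_s-hR_s|\le Cp_s,\qquad \mathbb E\rho_s\le1-cq. \tag{3}
$$
In particular, $v_s$ can decrease only when action 1 is sampled. Define $X=v_0/S$ and $X^+=v_S/S$. Then $X^+\le X+C$.

**Lemma A.1.**

*(a) For each real $u$, as $X\to\infty$, uniformly in $S$,*
$$\mathbb E(X^+/X)^u=1+N(\psi(u)+o(1))/X.$$

*(b) For large $v_0$ and all $S$, $\mathbb E[X/X^+]\le C$.*

*(c) As $v_0\to\infty$ and $X\to0$, the ratio $X^+/X$ converges in law to $V$, and $\mathbb E(X^+/X)^{-u}\to M(u)$ for $0<u<1$.*

*Proof.* (a) Let $Y_s=v_s/v_0$. Given the past, the mean of $(Y_{s+1}/Y_s)^u$ is
$$
\big[q\,\mathbb Ee^{-uhr_1(1-p_s)}+(1-q)\mathbb Ee^{uhr_2p_s}\big]^N
=1+Nq(\mathbb Ee^{-uhr_1}-1)+Nuh\mu(2)p_s+O(q^2+p_s^2).
$$
Let $n$ count the samples of action 1 in the stage. It is binomial with mean at most $N/X$, and $e^{-hn}\le Y_s\le1+C/X$. Also $p_s/q$ lies between $1$ and $1/Y_s$. Hence $\mathbb E[Y_s^u(p_s/q)^j]\to1$ for $j=0,1,2$, uniformly in $s$ and $S$. Sum the increments of $\mathbb EY_s^u$, and use $q\to0$ and $Sq=(1+o(1))/X$.

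(b) Separate the batches that contain action 1 from those that do not. For small $q$,
$$
\mathbb E[v_{s+1}^{-1}\mid v_s]\le v_s^{-1}(1+Cq-cp_s)\le(1-q)v_s^{-1}+C'q^2 .
$$
For the last inequality, either $cp_s\ge(C+1)q$, or else $v_s^{-1}=O(q)$. By induction, $\mathbb Ep_s\le\mathbb Ev_s^{-1}\le Cq$ for all $s$. Since $qv_0\le1$, (b) follows.

(c) Here $q\to0$ and $Sq\to\infty$. Unrolling (2),
$$
\frac{v_S}{v_0}=\prod_{k<S}\rho_k+\frac1{v_0}\sum_{s<S}B_s\rho_s\prod_{s<k<S}\rho_k .
$$
The first term has mean at most $e^{-cSq}$. In the sum, replace $B_s$ by $hR_s$. This costs $O(q)$ in $L^1$, by (3), the bound $\mathbb Ep_s\le Cq$, and independence of $p_s$ from $(\rho_k)_{k\ge s}$.

Next replace $hR_s\rho_s$ by its mean, which tends to $hN\mu(2)$. The resulting error terms are orthogonal, so their total second moment is $O(v_0^{-2}q^{-1})=O(q)$. After reversing the order of the batches, what remains is
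$$
(h\mu(2)+o(1))\,Nq\sum_{n<S}\exp\Big(-h\sum_{k=1}^nR^1_k\Big).
$$
At $n=\lfloor t/(Nq)\rfloor$, the sums $h\sum_{k\le n}R^1_k$ converge as processes to $L_t$, by Poisson approximation. The terms with $n>t/(Nq)$ contribute $O(e^{-ct})$ in mean. This proves convergence in law. Part (b) supplies uniform integrability for $u<1$. ∎

**Lemma A.2.** *For every $A>1$ there are $c,k,S_0$ with the following properties.*

*(a) From $v_0\le A$ and for any $S$, the algorithm reaches $D\le\epsilon$ within $k$ stages with probability at least $c$.*

*(b) If $v_0\ge1/A$ and $S\ge S_0$, then $\mathbb P(v_S\ge A)\ge c$.*

*(c) If $X\in[1/A,A]$ and $S\ge S_0$, then $\mathbb P(X^+<1/A)\ge c$. Also, with probability at least $c$, $X$ reaches $[2A,\infty)$ within $k$ stages.*

*Proof.* (a) Here $q\ge1/(1+A)$, so (2) and (3) give $\sup_s\mathbb Ev_s\le C$. With probability at least $c$, a batch consists entirely of action 1 with rewards at least $\mu(1)/2$. Such a batch multiplies $v$ by at most $\exp(-\eta\mu(1)v/(1+v))$. A fixed number $k$ of them therefore takes any $v\le2C$ below any prescribed positive level. If $S\ge k$, apply Markov's inequality at step $S-k$ and prescribe the last $k$ batches. If $S<k$, prescribe all batches of the first $k$ stages.

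(b) The argument for $S\ge k$ did not use $\mu(1)>\mu(2)$. Apply it with the actions exchanged.

(c) For $X\in[1/A,2A]$ we have $q\asymp1/S$. Fix $a\in(0,1)$ and an integer $m$. For large $S$, with probability bounded below, the last $\lceil aS\rceil$ batches contain at least $m$ samples of action 1 with reward at least $\mu(1)/2$. In that case (2) gives
$$X^+\le(A+C)e^{-mh\mu(1)/2}+C\lceil aS\rceil/S.$$
This is below $1/A$ for small $a$ and large $m$ and $S$.

Likewise, with probability bounded below, a stage never samples action 1 and collects total reward at least $NS\mu(2)/2$. Then (3) gives $X^+\ge X+c$. Repeat this a bounded number of times. ∎

From now on, $v_b$ and $X_b=v_b/S$ denote values at the start of stage $b$. For fixed $S$, they form a Markov chain.

### A.3 Proof of Theorem 3.2: upper bound

Fix $\kappa'\in(\kappa,1)$ and $0<\alpha'<\min\{\alpha,1\}$. Let $A$ be a large constant.

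**Crossing probability.** We claim that from any state with $X\le A$, the target accuracy is reached within $C\log(2S)$ stages with probability at least $cS^{-\kappa'}$. For bounded $S$, this follows from Lemma A.2(a). For large $S$, by Lemma A.2(a,c), it suffices to start from $X<1/A$ and reach $v\le A$.

Since $M(\kappa')>1$, there are finitely many disjoint intervals $I_i=[t_i,t_i')$, whose endpoints are not atoms of $-\log V$, and weights $m_i$ such that
$$
0<m_i<\mathbb P(-\log V\in I_i),\qquad\sum_im_ie^{\kappa't_i}>1 .
$$
By Lemma A.1(c), for large $A$ we have $\mathbb P(\log(X/X^+)\in I_i)\ge m_i$ whenever $X<1/A$ and $v>A$. After the chain reaches $v\le A$, continue its increments with independent copies of $-\log V$, so that these inequalities persist.

As $\sum_im_i<1$, some $u\in(0,\kappa')$ satisfies $\sum_im_ie^{ut_i}=1$. The law giving mass $m_ie^{ut_i}$ to $t_i$ has positive mean, by convexity. With probability at least $c$, a random walk with this step law stays nonnegative and passes $\log S$ within $C\log(2S)$ steps.

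Stop each such path at its first passage. The overshoot is bounded, so the total $m$-weight of these paths is at least $cS^{-u}$. The paths specify disjoint events for the increments of the chain. On each event, $X$ stays below $1/A$ until $v\le A$, and this happens by the end of the path. This proves the claim.

By the strong Markov property, the expected number of stages with $X_b\le A$ before success is at most
$$\bar n=CS^{\kappa'}\log(2S).$$

**Excursions.** For $X>A$, Lemma A.1(a) gives $\mathbb E(X^+)^{\alpha'}\le X^{\alpha'}-cX^{\alpha'-1}$. For $X\le A$, we have $(X^+)^{\alpha'}\le C$. So every bounded stopping time $\tau$ that does not exceed the success stage satisfies
$$
\mathbb EX_\tau^{\alpha'}+c\,\mathbb E\sum_{b<\tau,\ X_b>A}X_b^{\alpha'-1}\le W:=X_0^{\alpha'}+C\bar n .
$$
Apply Markov's inequality three times. With probability at least $1-\delta$, up to the success stage,

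- $\max_bX_b^{\alpha'}\le CW$;
- the displayed sum is at most $CW$;
- at most $C\bar n$ stages have $X_b\le A$.

The number of stages with $X_b>A$ is then at most $CW(\max_bX_b)^{1-\alpha'}\le CW^{1/\alpha'}$. Hence
$$
T_\epsilon(S)\le CSW^{1/\alpha'}\le C\big(x^{-1}+S\,\bar n^{1/\alpha'}\big).
$$
If $\kappa>0$, then $\alpha<1$, and we take $(\kappa',\alpha')$ close to $(\kappa,\alpha)$. If $\kappa=0$, we fix $\alpha'$ and take $\kappa'$ small. This proves part 1. ∎

### A.4 Proofs of the lower bounds and Corollary 3.3

**Lemma A.3.** *Let $0<\kappa'<\kappa$ and $\alpha'>\alpha$. There are $A>1$, $C$ and $S_0$ such that, with $\tau=\inf\{b:v_b\le A\}$, for all $S\ge S_0$ and $n\ge1$,*
$$
\big\|v_{n\wedge\tau}^{-\kappa'/2}\big\|_{L^2}\le\big\|v_0^{-\kappa'/2}\big\|_{L^2}+C\big(n^{\alpha'}S^{-\kappa'}\big)^{1/2}.
$$
*The initial state may be random.*

*Proof.* Let $F(X)=(X^{-\kappa'/2}-1)^2$. Consider a state with $v>A$, where $A$ is large. If $X>A$, Lemma A.1(a) gives
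$$
\mathbb EF(X^+)-F(X)=\frac NX\Big[X^{-\kappa'}\big(\psi(-\kappa')+o(1)\big)-2X^{-\kappa'/2}\big(\psi(-\kappa'/2)+o(1)\big)\Big]\le0,
$$
because $\psi(-\kappa'/2)>0$. If $X<1/A$, Lemma A.1(c) and $M(\kappa')<1$ give
$$
\mathbb EF(X^+)-F(X)\le-cX^{-\kappa'}+2X^{-\kappa'/2}\le0 .
$$
If $X\in I:=[1/A,A]$, Lemma A.1(b) gives $\mathbb EF(X^+)\le C$. Therefore
$$
\mathbb EF(X_{n\wedge\tau})\le\mathbb EF(X_0)+C\,\mathbb E\#\{b<n:X_b\in I\}. \tag{4}
$$

To bound the number of visits, put $Y=2ANn$. From any visit to $I$, consider three consecutive events.

1. The chain reaches $X\ge2A$ within $k$ stages. This has probability at least $c$, by Lemma A.2(c).
2. It then reaches $X\ge Y$ before $X\le A$. On $(A,Y)$, Lemma A.1(a) makes $X^{\alpha'}$ a submartingale with drift bounded away from zero. It stays below $(Y+C)^{\alpha'}$, so it exits almost surely. By optional stopping, the probability is at least $((2A)^{\alpha'}-A^{\alpha'})/(Y+C)^{\alpha'}\ge cn^{-\alpha'}$.
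3. The next $n$ stages never sample action 1, so $X$ does not decrease. This has probability at least $1-nNS/(SY)\ge1/2$.

Thus each visit has probability at least $cn^{-\alpha'}$ of being followed by at most $k$ further visits before stage $n$. The expected number of visits is therefore at most $Cn^{\alpha'}$.

Insert this in (4) and multiply by $S^{-\kappa'}$. Since $S^{-\kappa'}F(X)=(v^{-\kappa'/2}-S^{-\kappa'/2})^2$, the triangle inequality in $L^2$ finishes the proof. ∎

**Proof of part 2.** Success requires $v<1$. For $x\le1/2$, it therefore requires a sample of action 1. Until the first such sample, $\pi(1)\le x$. A union bound gives $T_\epsilon(S)\ge\delta/(2Nx)$ with probability at least $1-\delta/2$.

Also $T_\epsilon(S)\ge S$, which handles both $\kappa=0$ and bounded $S$. Otherwise let $n=\lceil S^{\beta-1-\delta}\rceil$, and choose $\kappa',\alpha'$ so that $n^{\alpha'}S^{-\kappa'}\to0$. By Lemma A.3 and Markov's inequality,
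$$
\mathbb P(T_\epsilon(S)\le nS)\le\mathbb P(\tau\le n)\le C\big(x^{\kappa'}+n^{\alpha'}S^{-\kappa'}\big).
$$
This is at most $\delta/2$ for small $x$ and large $S$. ∎

**Proof of part 3.** Take $x_0$ from part 2, with $\delta/2$ in place of $\delta$. By Lemma A.2(b), for large $S$ the first stage ends with $\pi(1)\le x_0$ with probability bounded below. Apply part 2 from there. ∎

**Proof of Corollary 3.3.** Choose $\kappa'<\kappa$ and $\alpha'>\alpha$ with $\gamma\alpha'<\kappa'$. Apply Lemma A.3 to each block of equal-length stages in turn, stopping the whole process when $v\le A$. Markov's inequality gives
$$
\mathbb P(T_\epsilon<\infty)\le A^{\kappa'}\Big(v_0^{-\kappa'/2}+C\sum_{j\ge j_0}2^{-j(\kappa'-\gamma\alpha')/2}\Big)^2 .
$$
The right side tends to zero as $x\to0$ and $j_0\to\infty$. ∎

## Appendix B. Proofs for Section 3.3

Dubins and Savage (1965) proved the following. If a martingale $(M_n)$ starts at zero and has predictable quadratic variation $\langle M\rangle$, then for $a,L>0$,
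$$\mathbb P(\exists n:M_n\ge a\langle M\rangle_n+L)\le1/(1+aL).$$
Taking $a=u/v$ gives the form we use.

**Lemma B.1.** *Suppose that $Y_{b+1}-Y_b$ has conditional mean at most $m\omega_b$ and conditional second moment at most $v\omega_b$, where $\omega_b\ge0$ is known at time $b$. Put $\Omega_b=\sum_{j<b}\omega_j$. Then for $u,L>0$,*
$$\mathbb P\big(\exists b:\ Y_b-Y_0\ge(m+u)\Omega_b+L\big)\le v/(uL).$$

### B.1 The instance and a uniform bound for the inner loop

For a small $\sigma>0$, define the rewards by
$$
\eta r_1=\sigma^2\cdot\mathrm{Bernoulli}\big(\sigma^2(1+\sigma^3)\big),\qquad\eta r_2=\sigma^4,\qquad\eta r_a=\sigma^4(1-\sigma^3)\quad(a\ge3).
$$
They lie in $[0,1]$ when $\sigma^2\le\eta$, and
$$\eta\mu=\sigma^4(1+\sigma^3,\,1,\,1-\sigma^3,\dots,1-\sigma^3).$$
In Sections B.1–B.3, $c$ and $C$ depend only on $K$ and $N$, and $\sigma$ is sufficiently small. We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}$ for the largest coordinate minus the smallest.

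Fix a stage with rollout policy $q$. With coordinatewise operations, set
$$
\xi_s=\theta_{b,s}-\theta_{b,0},\quad p_s=\pi_{b,s}/q,\quad H=\operatorname{diag}(q)-qq^\top,\quad\nu=\eta J(q),\quad d=\mu/J(q)-\mathbf 1 .
$$
Then $\xi_s\perp\mathbf1$, $\nu\asymp\sigma^4$, $|d|\le C\sigma^3$ and $\pi_{b,s}-q=Hp_s$. Let $\mathbb E_s$ denote conditioning on the past. The increment $U_s=\xi_{s+1}-\xi_s$ satisfies
$$
|U_s|\le2\sigma^2,\qquad\mathbb E_sU_s=\nu H(d-p_s). \tag{5}
$$
Let $\lambda_1\ge\dots\ge\lambda_{K-1}>0$ be the eigenvalues of $H$ on $\mathbf1^\perp$, with orthonormal eigenvectors $\phi_j$. We have
$$
\sum_aq(a)\langle\phi_j,e_a-\pi_{b,s}\rangle^2=\lambda_j+\langle\phi_j,\pi_{b,s}-q\rangle^2\le C\lambda_j(1+\operatorname{osc}p_s),
$$
because $\langle\phi_j,\pi_{b,s}-q\rangle$ is bounded and equals $\lambda_j\langle\phi_j,p_s\rangle$. Now $\mathbb E(\eta r_1)^2\le2\sigma^6$, and $(\eta r_a)^2\le\sigma^8$ for $a\ge2$. Jensen's inequality over the batch gives
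$$
\mathbb E_s\langle\phi_j,U_s\rangle^2\le C\nu\min\big\{\sigma^2\lambda_j,\ \sigma^2q(1)+\sigma^4\lambda_j\big\}(1+\operatorname{osc}p_s). \tag{6}
$$

**Lemma B.2.** *For every positive $q$ and every $s\ge0$, $\ \mathbb E\exp(|\xi_s|/(C\sigma))\le C$.*

*Proof.* For $\xi\perp\mathbf1$ and $p=e^\xi/\langle q,e^\xi\rangle$, we have $\min p\le1\le\max p$ and $\max p/\min p=e^{\operatorname{osc}\xi}$. Hence
$$
c\min\{1,|\xi|\}\le\operatorname{osc}p\le2|\xi|e^{2|\xi|}. \tag{7}
$$
Since $\xi$ and $p$ have the same ordering,
$$
\langle\xi,p\rangle=\frac1K\sum_{a<a'}(\xi(a)-\xi(a'))(p(a)-p(a'))\ge c|\xi|\operatorname{osc}p. \tag{8}
$$

Let $\Pi_k$ project onto the slow modes $\phi_{k+1},\dots,\phi_{K-1}$. We prove by downward induction on $k$ that
$$\sup_s\mathbb E\exp\big(|\Pi_k\xi_s|/(C_k\sigma)\big)\le C_k .$$
The case $k=K-1$ is trivial, and $k=0$ is the lemma.

Assume the bound for some $k\ge1$. Let $\rho=A\sigma$, where $A\ge1$ is chosen below, and define
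$$
y_s=\Big(\sqrt{\lambda_k/\lambda_j}\,\langle\phi_j,\xi_s\rangle\Big)_{j\le k},\qquad f_s=\exp\sqrt{1+|y_s|^2/\rho^2}.
$$
Then $|\langle\phi_k,\xi_s\rangle|\le|y_s|\le|\xi_s|$. As a function of $y$, $f$ has Hessian at most $2f/\rho^2$. Along one step it changes by at most a factor $e$. Taylor's theorem, (5) and (6) give $\mathbb E_sf_{s+1}-f_s\le\nu\lambda_kf_sQ_s$, where
$$
Q_s=\frac{\langle\xi_s-\Pi_k\xi_s,\ d-p_s\rangle}{\rho\sqrt{\rho^2+|y_s|^2}}+C(1+\operatorname{osc}p_s).
$$
Take a large constant $B$, independent of $A$, and assume $\sigma$ is small enough that $B\rho\le1$.

*Case 1: $|\xi_s|\ge B(|\Pi_k\xi_s|+\rho)$.* By (7), $\operatorname{osc}p_s\ge cB\rho$. By (8), the numerator is at most
$$C\sigma^3|\xi_s|-(c-C/B)|\xi_s|\operatorname{osc}p_s\le-c'|\xi_s|\operatorname{osc}p_s.$$
The denominator is at most $2\rho|\xi_s|$. Hence, for large $B$,
$$Q_s\le-\frac{c'}{2\rho}\operatorname{osc}p_s+C(1+\operatorname{osc}p_s)\le-1.$$

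*Case 2: otherwise.* By (7),
$$f_s(Q_s+1)\le Ce^{C|\xi_s|/\rho}\le C'e^{C'|\Pi_k\xi_s|/\rho},$$
with $C'$ independent of $A$.

Choose $A=C'C_k$. The two cases and the induction hypothesis give
$$\mathbb Ef_{s+1}\le(1-\nu\lambda_k)\mathbb Ef_s+C\nu\lambda_k.$$
So $\sup_s\mathbb Ef_s\le C$. Since $|\Pi_{k-1}\xi_s|\le|\Pi_k\xi_s|+|y_s|$, Cauchy–Schwarz completes the induction. ∎

Define
$$n_s=p_s-\mathbf1-\log p_s\ge0,\qquad z_s(a)=\langle e_a-q,\xi_s\rangle.$$
We have $|\log p_s(a)|\le2|\xi_s|$, and Hoeffding's lemma gives $\log p_s(a)=z_s(a)+O(|\xi_s|^2)$. Treating $|\xi_s|\le1$ and $|\xi_s|>1$ separately,
$$
\tfrac12z_s(a)^2-C|\xi_s|^3\le n_s(a)\le C\big(z_s(a)^2+|\xi_s|^4e^{2|\xi_s|}\big).
$$
Lemma B.2 therefore gives
$$
\tfrac12\mathbb Ez_s(a)^2-C\sigma^3\le\mathbb En_s(a)\le C\,\mathbb Ez_s(a)^2+C\sigma^4, \tag{9}
$$
as well as $\mathbb E|n_s|^2\le C\sigma^4$ and $\mathbb E\operatorname{osc}p_s\le C\sigma$.

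### B.2 Progress in one stage

Call $q$ *regular* if
$$q(2)\ge\tfrac12\qquad\text{and}\qquad q(1)\le\sigma^2q(a)\quad\text{for all }a\ge2.$$
Define
$$
\Phi(\theta)=\theta(2)-\frac1{K-2}\sum_{a\ge3}\theta(a),\qquad
\Psi(\theta)=\sqrt\sigma\,\log\sum_{a,a'\ge3}e^{(\theta(a)-\theta(a'))/\sqrt\sigma}.
$$
Here $\Phi$ is the lead of action 2 over the inferior actions. The function $\Psi$ is a smooth upper bound on the spread of the inferior logits.

**Lemma B.3.** *Consider a stage of any length $S$ that starts from a regular $q$. Let $\omega=\min\{1,\sigma^4S(1-q(2))\}$. The changes over the stage satisfy:*

| Quantity | Mean | Second moment |
|---|---|---|
| $\Phi$ | $\ge c\sigma^3\omega$ | $\le C\sigma^4\omega$ |
| $\Psi$ | $\le C\sigma^{7/2}\omega$ | $\le C\sigma^4\omega$ |
| $\theta(1)$ | $\le C\sigma^4\omega$ | $\le C\sigma^2\omega$ |

*Proof.* Let $G=I-\nu H$. Since $Hp_s=H(\xi_s+n_s)$, (5) gives
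$$
\xi_s=(I-G^s)d-W_s+Z_s, \tag{10}
$$
where
$$
W_s=\sum_{k<s}\nu HG^{s-1-k}n_k,\qquad Z_s=\sum_{k<s}G^{s-1-k}(U_k-\mathbb E_kU_k).
$$
Put $t_j=1-(1-\nu\lambda_j)^S\asymp\min\{1,\sigma^4S\lambda_j\}$. Since $\lambda_j\le\operatorname{tr}H\le2(1-q(2))$, we have $t_j\le C\omega$. Expanding in the eigenbasis and using (6), for $s\le S$,
$$
|(I-G^s)d|\le C\sigma^3\omega,\qquad\|W_s\|_{L^2}\le C\sigma^2\omega, \tag{11}
$$
$$
\mathbb E\langle\phi_j,Z_s\rangle^2\le Ct_j\min\Big\{\sigma^2,\ \frac{\sigma^2q(1)}{\lambda_j}+\sigma^4\Big\}. \tag{12}
$$
We will repeatedly use the following identity, which comes from $He_a=q(a)(e_a-q)$:
$$
q(a)\langle\phi_j,e_a-q\rangle=\lambda_j\phi_j(a). \tag{13}
$$

**Second moments.** By (10)–(12), $\mathbb E|\xi_S|^2\le C\sigma^2\omega$. By (13), $\langle\phi_j,e_a-q\rangle^2\le2\min\{1,\lambda_j/q(a)\}$. Combining this with (10)–(12) and regularity,
$$
\mathbb Ez_s(a)^2\le C\sigma^4\omega\qquad(a\ge2). \tag{14}
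$$
The changes of $\Phi$ and $\Psi$ are at most $2\max_{a\ge2}|z_S(a)|$ in absolute value. This proves all three second-moment bounds. By (9), we also get $\mathbb En_s(a)\le C\sigma^4$ for $a\ge2$, while $\mathbb En_s(1)\le C\sigma^2$.

**Linearization.** Let $g\perp\mathbf1$ satisfy $g(1)=0$ and $|g|\le2$. By (13) and regularity,
$$|\langle g,\phi_j\rangle|\le C\sigma^2\lambda_j/q(1),\qquad|\phi_j(1)|\le\sqrt2\,q(1)/\lambda_j.$$
Thus $|\langle g,\phi_j\rangle\phi_j(1)|\le C\sigma^2$. Expanding $\mathbb EW_S$ in the eigenbasis and using the bounds on $\mathbb En_s$, we obtain
$$
\mathbb E\langle g,\xi_S\rangle=\langle g,(I-G^S)d\rangle+O(\sigma^4\omega),\qquad\langle g,(I-G^S)e_1\rangle=O(\sigma^2\omega). \tag{15}
$$

**The mean of $\Phi$.** Take $g=\nabla\Phi$. Then $d=c_1g+c_2e_1+c_3\mathbf1$, with $c_1\asymp\sigma^3$ and $c_2=O(\sigma^3)$. We have $t_j\ge c\omega\lambda_j/(1-q(2))$. Also $g^\top Hg\ge q(2)(1-q(2))$, because $g(2)-g(a)\ge1$ for $a\ne2$. Hence
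$$\langle g,(I-G^S)g\rangle=\sum_jt_j\langle g,\phi_j\rangle^2\ge c\omega,$$
and (15) gives the claim.

**The mean of $\Psi$.** Let $a_*$ minimize $q(a)$ over $a\ge3$. Put $q_*=q(a_*)$ and $\gamma_s(a)=(G^sd)(a)-(G^sd)(a_*)$. The matrix $G$ is stochastic, so $|\gamma_s(a)|\le C_1\sigma^3$. Direct substitution gives
$$
\gamma_{s+1}(a)=(1-\nu q(a))\gamma_s(a)+\nu(q(a)-q_*)\langle q,\gamma_s\rangle. \tag{16}
$$
We claim that $\gamma_s(a)\ge-C_1\sigma^5$ for all $a\ge2$. This holds at $s=0$. If it holds at $s$, regularity gives $\langle q,\gamma_s\rangle\ge-C_1\sigma^5(1+q_*)$. For $a\ge2$ we have $0\le(q(a)-q_*)(1+q_*)\le q(a)$, so (16) gives the claim at $s+1$.

Thus $-C\sigma^5\le\langle q,\gamma_s\rangle\le C\sigma^3$. For $a\ge3$ we have $\gamma_0(a)=0$, and solving (16) gives
$$
-C\sigma^5\omega\le\gamma_S(a)\le C\sigma^3\omega\Big(1-\frac{q_*}{q(a)}\Big)\le C\sigma^3\omega\,(\theta(a)-\theta(a_*)),
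$$
where $\theta=\theta_{b,0}$. By (15), for $a,a'\ge3$,
$$
\mathbb E[\xi_S(a)-\xi_S(a')]\le C\omega\big(\sigma^3(\theta(a')-\theta(a_*))+\sigma^4\big).
$$
The linear term in the Taylor expansion of $\Psi$ averages these differences. Under its weights, $a'$ has probability proportional to $e^{-\theta(a')/\sqrt\sigma}$, so $\theta(a')-\theta(a_*)$ has mean at most $K\sqrt\sigma$. The remainder is at most $C\sigma^{-1/2}\max_{a\ge3}z_S(a)^2$. With (14), both terms have mean at most $C\sigma^{7/2}\omega$.

**The mean of $\theta(1)$.** Let $m=1/(\sigma^4q(1))$ and $\chi=\min\{1,S/m\}$. The bound $|\phi_j(1)|\le\min\{1,\sqrt2q(1)/\lambda_j\}$ gives $\sum_j|\phi_j(1)|t_j\le C\chi$. Hence (10) yields
$$
\mathbb E\xi_S(1)\le C\sigma^3\chi-\sum_{s<S}\zeta_s\,\mathbb En_s(1),\qquad\zeta_s=\sum_j\phi_j(1)^2\,\nu\lambda_j(1-\nu\lambda_j)^{S-1-s}, \tag{17}
$$
with $\zeta_s\ge0$ and $\sum_s\zeta_s\le C\chi$.

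Since $\sum_j\phi_j(1)^2=1-1/K$, some $j$ has $|\phi_j(1)|\ge K^{-1/2}$. For this $j$, (13) gives $\lambda_j\le Cq(1)$. Also $\lambda_j=\operatorname{Var}_q(\phi_j)\ge\min_aq(a)=q(1)$, so (13) gives $|\langle\phi_j,e_1-q\rangle|\ge K^{-1/2}$. Keeping only this mode, for $0\le i\le\min\{m,S-1\}$,
$$
\zeta_{S-1-i}\ge c/m,\qquad\langle G^i(e_1-q),e_1-q\rangle\ge c. \tag{18}
$$
The randomness of $r_1$ alone gives $\langle G^i(e_1-q),U_k\rangle$ conditional variance at least
$$c\sigma^6q(1)\,\langle G^i(e_1-q),e_1-\pi_{b,k}\rangle^2.$$
By (18) and $\mathbb E|\pi_{b,k}-q|\le C\sigma$, this has mean at least $c\sigma^2/m$ for such $i$. Summing the martingale variances,
$$\mathbb E\langle e_1-q,Z_s\rangle^2\ge c\sigma^2\min\{1,s/m\}.$$
Then (9)–(11) give
$$
\mathbb En_s(1)\ge c\sigma^2\min\{1,s/m\}-C\sigma^3 .
$$
For $S\ge2$, (18) shows that the indices $s\ge S/2$ carry $\zeta$-weight at least $c\chi$. So (17) becomes
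$$
\mathbb E\xi_S(1)\le C\sigma^3\chi-c\sigma^2\chi^2. \tag{19}
$$
For $S=1$, (19) follows directly from (17), because $\chi\le\sigma^4$.

If $\omega=1$, maximizing (19) over $\chi$ gives $C\sigma^4$. If $\omega<1$, regularity gives $\chi\le\sigma^2\omega$, so (19) is at most $C\sigma^5\omega$. ∎

### B.3 Proof of Theorem 3.4

Normalize $\theta_{0,0}=\log\pi_{0,0}$. For small $x$, the initial policy is regular. Let $\tau$ be the first stage that starts from a non-regular policy. Regular policies have $D\ge\Delta/2>\epsilon$, so success cannot precede stage $\tau$. If $\tau=\infty$, then $T_\epsilon=\infty$.

Each $S_b$ is fixed when stage $b$ begins, so Lemma B.3 applies conditionally to every stage before $\tau$. Apply Lemma B.1 to the stopped processes $-\Phi$, $\Psi$ and $\theta(1)$. Take $(u,L)$ equal to $(c\sigma^3/2,\,0.1)$, $(\sigma^{7/2},\,0.1)$ and $(\sigma^{7/2},\,\sigma^{-2})$ respectively. Note that $\Psi_0\le0.1$. With probability at least $1-C\sqrt\sigma$, for all $b\le\tau$,
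$$
\begin{aligned}
\Phi_b&\ge\log(3(K-2))-0.1+c\sigma^3\Omega_b,\\
\Psi_b&\le0.2+C\sigma^{7/2}\Omega_b,\\
\ell_b:=\theta_{b,0}(1)-\log x&\le\sigma^{-2}+C\sigma^{7/2}\Omega_b .
\end{aligned}
$$
Work on this event with $\tau<\infty$, and evaluate everything at the start of stage $\tau$. Below, $O(1)$ may depend on $\sigma$, but not on $x$ or the schedule. Eliminating $\Omega_\tau$ gives
$$
\max\{\ell,\Psi\}\le C\sqrt\sigma\,\Phi+O(1). \tag{20}
$$

**How regularity fails.** We have
$$\sum_{a\ge3}\frac{\pi(a)}{\pi(2)}\le(K-2)e^{\Psi-\Phi}\le\frac{e^{0.3}}3<\frac12.$$
So the second regularity condition would imply the first. It must therefore fail, and it fails for some $a\ge3$. Writing $\bar\theta$ for the mean of $\theta(3),\dots,\theta(K)$,
$$
\theta(1)\ge\bar\theta-\Psi-O(1). \tag{21}
$$

**Concentration on action 2.** The logit sum is conserved and equals $\log x+O(1)$. Since $\theta(2)=\bar\theta+\Phi$,
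$$(K-1)\bar\theta=-\ell-\Phi+O(1).$$
Substituting in (21) and using (20),
$$
\Phi\ge(K-1)\log(1/x)-K\ell-(K-1)\Psi-O(1),\qquad\text{so}\qquad\Phi\ge(K-1-C\sqrt\sigma)\log(1/x)-O(1).
$$
Moreover,
$$
\theta(2)-\theta(a)\ge\Phi-\Psi\quad(a\ge3),\qquad\theta(2)-\theta(1)=\log\frac1x+\frac{(K-2)\Phi-K\ell}{K-1}+O(1).
$$
By (20), all these differences are at least $(K-1-C\sqrt\sigma)\log(1/x)-O(1)$. Hence
$$y:=\frac{\pi(2)}{1-\pi(2)}\ge e^{-O(1)}x^{-(K-1-C\sqrt\sigma)}.$$

**The steps required.** In one step, $\theta(2)$ rises by at most $\eta(1-\pi(2))$, and every other logit falls by at most the same amount. So $y$ rises by at most
$$y\big(e^{2\eta/(1+y)}-1\big)\le e^{2\eta}-1.$$
Initially $y\le3$. Choose $\sigma$ with $C\sqrt\sigma\le\delta/2$. For small $x$, reaching stage $\tau$ then takes at least $x^{-(K-1-\delta)}$ gradient steps. ∎

### B.4 Proof of Theorem 3.5

Here constants may depend on everything except $x$. Let $S=1$, normalize $\theta_0=\log\pi_0$, and write
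$$T=T_\epsilon(1),\qquad\mathcal Z_t=\sum_ae^{\theta_t(a)},\qquad\Omega_t=\sum_{s<t}\pi_s(1).$$
For $t<T$, the increment of $\theta_t(1)$ has conditional mean $\eta\pi_t(1)D(\pi_t)\ge\eta\epsilon\pi_t(1)$. Its conditional second moment is at most $\eta^2\pi_t(1)$. By Lemma B.1, with probability at least $1-\delta$,
$$\theta_t(1)\ge\log x-C+c\Omega_t\qquad\text{for all }t\le T.$$
On this event,
$$
\sum_{t<T}\frac1{\mathcal Z_t}=\sum_{t<T}\pi_t(1)e^{-\theta_t(1)}\le\frac Cx\sum_{t}(\Omega_{t+1}-\Omega_t)e^{-c\Omega_t}\le\frac Cx. \tag{22}
$$
In one step, $\theta(a)$ falls by at most $\eta\pi_t(a)$. So $e^{-\theta(a)}$ rises by at most $(e^\eta-1)/\mathcal Z_t$. By (22), every logit stays above $\log x-C$ up to time $T$.

The logit sum is $\log x+O(1)$, so every logit also stays below $(K-2)\log(1/x)+C$. Hence $\mathcal Z_t\le Cx^{-(K-2)}$ for $t<T$. Substituting in (22) gives $T\le Cx^{-(K-1)}$. ∎
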